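# The Price of Anchoring: Near-Minimax Regret for the Nah Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Nah Bandit of Zhou, Cho and Wu, a user may decline a recommendation, and the provider sees the option taken instead. For $N$ users, $T$ rounds and $K$ clusters, their Expert with Clustering (EWC) algorithm has regret $O(N\sqrt{T\log K}+NT)$. This bound is linear in $T$, and it treats the user's choice as fixed even when the recommendation caused it. We remove both restrictions. Under the original assumptions, we obtain regret $O(N\sqrt{T(\log K+d\log T)})$ in dimension $d$. We then account for the effect of recommendations. Suppose that recommending one of $A$ options multiplies its odds by $w$, and let $m=\min\{w,A\}$ and $\lambda=(A-1)/(A-1+w)$. For logit users with clustering loss $\mathcal L$, unrestricted dimension, $K\ge m^2$ and large $T$, the minimax regret has order
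$$N\sqrt{m\lambda T\log K}+(\lambda NT)^{3/4}(m\mathcal L)^{1/4}.$$
The first term is tight up to a constant, and the second up to $O(\log^{1/4}(em))$. Anchoring therefore makes learning harder until $w$ is of order $A$, and easier afterwards.

## I. Introduction

A route planner suggests a road, the driver takes another, and the planner sees which one. Zhou, Cho and Wu [1] formalized this interaction as the Nah Bandit. Its feedback resembles a supervised label, but the label is biased because people lean toward what is recommended. This bias is called the anchoring effect.

Their algorithm, EWC, clusters preference parameters offline and runs Hedge [2] on the $K$ centroids. Its guarantee [1, Theorem 2] is
$$2N\sqrt{T\log K}+\tfrac12TL\mathcal L, \tag{1}$$
where $L$ is a Lipschitz constant and $\mathcal L$ is a high-probability bound on the K-Means loss.

Two difficulties remain. First, the second term is linear in $T$, since a user is never distinguished from her centroid. Second, (1) scores all experts against the observed choice, although another recommendation might have produced another choice. Once this is taken into account, EWC can have linear regret even with exact centroids (Proposition 1).

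We replace Hedge by a rule that corrects for anchoring, and we replace each centroid by a Gaussian distribution of experts. Table I lists the resulting rates.

**Table I.** Leading terms of the regret per user, with $s^2=\mathcal L/N$.

| Result | Counts anchoring | Finding the cluster | Spread within clusters |
|---|---|---|---|
| EWC [1] | No | $\sqrt{T\log K}$ | $TLs^2$ |
| Exp4 [3] on centroids | Yes | $\sqrt{AT\log K}$ | $TLs^2$ |
| Theorem 2(a) | Yes | $\sqrt{mT\log K}$ | $\sqrt{mTd\log(2+TLs^2/d)}$ |
| Theorem 2(b), logit users | Yes | $\sqrt{m\lambda T\log K}$ | $(\lambda T)^{3/4}(ms^2\log(em))^{1/4}$ |
| Lower bound, Theorem 4 | Yes | $\sqrt{m\lambda T\log K}$ | $(\lambda T)^{3/4}(ms^2)^{1/4}$ |

### A. Contributions

1. We introduce Anchored Hedge, which uses non-compliance feedback to replace the number of options $A$ in bandit guarantees by $\min\{w,A\}$. It needs no parametric choice model.
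2. We remove the linear term from (1) under the assumptions of [1]. For logit users we also remove the Lipschitz assumption and all dependence on $d$. A polynomial-time variant retains the optimal exponent of $T$.
3. We prove nearly matching lower bounds, which show that the minimax regret is not monotone in the strength of anchoring.

## II. Related Works

### A. Contextual Bandits

A provider can ignore the chosen option and use only whether the user complied. Exp4 [3] then has regret $O(\sqrt{AT\log K})$ against $K$ experts. Allen-Zhu, Bubeck and Li [4] replace $T$ by the best expert's loss, up to logarithms. Foster and Krishnamurthy [5] obtain such first-order bounds efficiently under realizability. All these bounds contain $\sqrt A$. Erez et al. [6] show that, for large expert classes, this factor is essentially unavoidable with such feedback even without anchoring.

Our update builds on importance weighting [3], the truncation of unlikely actions [4], and implicit exploration [7]. Its contribution is the dependence on $w$ in place of $A$.

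For linear rewards in unrestricted dimension, the exponent $3/4$ is due to Abe and Long [8]. Jin [9] gives recent finite-dimensional results. These do not cover compliance probabilities, which are nonlinear and depend on the whole menu. Our lower bounds adapt the block construction of [8] and the random-advice construction of Kale [10] to the richer feedback of the Nah Bandit. The sharp lower bound for ordinary bandits with expert advice is due to Chase, Ito and Mehalel [11].

### B. Bandits with Clustering

Hong et al. [12] remove a linear term from latent-bandit bounds by Thompson sampling with a Gaussian mixture prior. They bound the Bayes regret for linear rewards and a correct prior. Our mixture need not describe the population. We analyze it by the Gaussian perturbation method of PAC-Bayesian margin bounds [13].

### C. Recommendation with User Non-compliance

In compliance-aware and instrument-armed bandits [14], [15], the reward is the outcome of a treatment. Here the loss is non-compliance itself. The difference between the regret in [1] and ours parallels that between performative stability and performative optimality [16]. We know of no earlier minimax analysis in terms of anchoring strength.

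## III. Nah Bandit with Anchoring

### A. Definition

In round $t\in[T]$, user $i\in[N]$ faces a menu $\mathbf x_{i,t}$ of between $2$ and $A$ options, with contexts $x_{i,t,a}\in\mathbb R^d$. The provider sees the menu, recommends $r\sim\pi_{i,t}$, and observes the choice $y\sim q_{i,t}(\cdot\mid r)$. The menu and the unknown kernel $q_{i,t}$ may depend on the past.

Dropping indices, let $f(a)=q(a\mid a)$ be the compliance probability and $\ell(a)=1-f(a)$ the loss of recommending $a$.

**Definition 1.** A user is *$w$-anchored*, for $w\ge1$, if in each round there is a probability vector $p$ such that
$$f(a)\le w\,p(a)\ \text{ for all }a,\qquad q(a\mid r)\ge \ell(r)\,p(a)\ \text{ for }a\ne r.$$
Every user is called $\infty$-anchored. We write $m=\min\{w,A\}$.

The vector $p$ is the user's baseline behavior. A user who ignores recommendations is $1$-anchored, however her choices vary over time.

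### B. Problem Formulation

Each user has an unknown parameter $\theta_i\in\mathbb R^d$. A known measurable rule $\hat y(v,\mathbf x)$ maps a parameter and a menu to an option. The provider is given centroids $c_1,\dots,c_K$, with $K\ge2$, and a number $\mathcal L>0$ satisfying
$$\sum_{i=1}^N\min_k\|\theta_i-c_k\|^2\le\mathcal L .$$
No distribution on the $\theta_i$ is assumed. The regret is $R=V-V^*$, where
$$V=\sum_{i,t}\langle\pi_{i,t},\ell_{i,t}\rangle,\qquad V^*=\sum_{i,t}\ell_{i,t}\big(\hat y(\theta_i,\mathbf x_{i,t})\big).$$
Let $\Lambda>0$ be a known upper bound on $V^*$. The value $\Lambda=NT$ is always valid.

The regret of [1] uses $\ell(a)=\mathbf 1\{a\ne y\}$. This is the case $w=1$, with $q(\cdot\mid r)$ the point mass at $y$. If $y$ reacts to the displayed recommendation, we can update with a second, independent draw from $\pi$ that the user never sees. Hence Theorems 1 and 2(a), with $m=1$, bound the regret of [1] for arbitrary choices.

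### C. Logit Users

A *logit user* follows the non-compliance model of [1]. We take $\|x_a\|\le1$, $\hat y(v,\mathbf x)=\arg\max_a x_a^\top v$ with ties broken by index, and
$$q(a\mid r)\propto\exp\big(x_a^\top\theta_i+\alpha_i\mathbf 1\{a=r\}\big),\qquad 0\le\alpha_i\le\log w .$$
The unknown $\alpha_i$ is called $\theta_{i,\mathrm{rec}}$ in [1]; we keep it separate from $\theta_i$. With $p(a)\propto e^{x_a^\top\theta_i}$ and $Z_r=1+(e^{\alpha_i}-1)p(r)$,
$$f(r)=\frac{e^{\alpha_i}p(r)}{Z_r},\qquad \ell(r)=\frac{1-p(r)}{Z_r},\qquad q(a\mid r)=\frac{p(a)}{Z_r}\quad(a\neq r). \tag{2}$$

Thus logit users are $w$-anchored, and $\hat y(\theta_i,\mathbf x)$ is an optimal recommendation. Since $\max_ap(a)\ge1/A$, if every $\alpha_i$ equals $\log w$ we may take
$$\Lambda=\lambda NT,\qquad \lambda=\frac{A-1}{A-1+w}.$$

## IV. Anchored Hedge with Clustering

### A. General Framework

An expert advises one option per round, based on the menu and the past.

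**Algorithm 1 (Anchored Hedge).** The inputs are $w$, a prior $\nu$ on experts, and $0<\eta\le1/(24m)$. Each user has her own weights, initialized to $\nu$. In each of her rounds:

1. Let $Q(a)$ be the normalized weight of the experts advising $a$.
2. Let $S=\{a:Q(a)\ge4\eta\}$. If this set is empty, let $S$ consist of one maximizer of $Q$.
3. Put $u=\min\{1,3m/|S|\}$ and $\xi=(1+\eta u|S|)/Q(S)$. Set $\pi(a)=\xi Q(a)-\eta u$ on $S$, and $\pi(a)=0$ elsewhere.
4. Recommend $r\sim\pi$ and observe $y$.
5. Divide the weight of each expert advising $a$ by
$$D(a)=\begin{cases}
1+\eta\,\mathbf 1\{r=a\ne y\}/\pi(a), & a\in S,\ |S|\le3m,\\[2pt]
(1+\eta)\big(1-\eta\,\mathbf 1\{r=a=y\}/\pi(a)\big), & a\in S,\ |S|>3m,\\[2pt]
\big(1+\eta\,\mathbf 1\{y\ne r\}\big)\big(1-\eta w\,\mathbf 1\{y=a\}\big), & a\notin S,\ w<A,\\[2pt]
1, & a\notin S,\ w\ge A .
\end{cases}$$

The vector $\pi$ sums to one, and $\pi(a)\ge3\eta$ on $S$. Hence every $D(a)$ is positive.

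Non-compliance feedback enters in the third case. Options outside $S$ are not explored. If one of them would be a better recommendation, the user sometimes takes it unprompted. Crediting that event with weight $w$ compensates for the anchoring that the option did not receive.

### B. Smoothing the Centroids

Identify $v\in\mathbb R^d$ with the expert that advises $\hat y(v,\mathbf x)$. For a resolution $\tau>0$, we use the prior
$$\nu_\tau=\frac1K\sum_{k=1}^K\mathcal N\Big(c_k,\big(\tau^2+\tfrac{\mathcal L}{Nd}\big)I\Big). \tag{3}$$
The weights can then move from a centroid toward the user's own parameter.

## V. Regret Analysis

### A. Regret Bounds of Anchored Hedge

For distributions $\mu=(\mu_1,\dots,\mu_N)$ on experts, let $V(\mu)$ be the sum of the losses $\ell_{i,t}$ of the advised options, averaged over an expert drawn from $\mu_i$ for each user $i$. All proofs are in the Appendix.

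**Theorem 1 (Expert Advice under Anchoring).** Let all users be $w$-anchored and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all $\mu$,
$$V\le(1+24\eta m)V(\mu)+\frac4\eta\Big(\sum_{i}\mathrm{KL}(\mu_i\|\nu)+\log\frac2\delta\Big).$$

To state the main result, define
$$B(H)=20\sqrt{m\Lambda H}+96mH,\qquad H_0=N\log K+\log(2/\delta).$$
We need the Lipschitz condition of [1] only when one of its two arguments is $\theta_i$:
$$\#\{t:\hat y(v,\mathbf x_{i,t})\ne\hat y(\theta_i,\mathbf x_{i,t})\}\le\tfrac12TL\|v-\theta_i\|^2\quad\text{for all }i,v. \tag{4}$$

**Theorem 2 (Regret Bound with Clustering).** In each case below, $\nu$ and $\eta$ can be chosen from the centroids and the quantities in the bound so that it holds with probability at least $1-\delta$.

(a) For $w$-anchored users satisfying (4),
$$R\le B(H_0)+\min\Big\{TL\mathcal L,\ B\Big(\frac{Nd}2\log\Big(1+\frac{TL\mathcal L}{Nd}\Big)\Big)+Nd\Big\}.$$

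(b) For logit users in any dimension, without assuming (4),
$$R\le B(H_0)+C\big(\Lambda^{3/4}M^{1/4}+M\big),\qquad M=m\log(em)\,\mathcal L,$$
where $C$ is an absolute constant.

Exact integration against (3) may be expensive. The next result uses finitely many experts, each of which adjusts its centroid by gradient descent.

**Theorem 3 (A Polynomial-Time Variant).** For logit users with $w<\infty$, let $G=1+\lfloor\sqrt T\log w\rfloor$. Algorithm 1, with a suitable set of $KG$ experts, takes $O(KGAd)$ operations per round and satisfies
$$\mathbb E R=O\Big(\sqrt w\,\Big[N\sqrt{T\log(KG)}+(NT)^{3/4}\mathcal L^{1/4}\Big]\Big).$$

### B. Lower Bounds

Let $\mathfrak R$ be the minimax expected regret over logit instances of any dimension with parameters $N,T,K,A,\mathcal L$ and with all $\alpha_i=\log w$. The provider knows these values and the centroids. Put
$$U_1=N\sqrt{m\lambda T\log K},\qquad U_2=(\lambda NT)^{3/4}(m\mathcal L)^{1/4},\qquad s^2=\mathcal L/N .$$

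**Theorem 4 (Lower Bounds).** There is an absolute constant $c>0$ such that:

(a) If $K\ge m^2$ and $\lambda T\ge m\log K$, then $\mathfrak R\ge cU_1$.

(b) If $\lambda T\ge18m\max\{s^2,s^{-2}\}$, then $\mathfrak R\ge cU_2$.

**Corollary 1 (Price of Anchoring).** If $K\ge m^2$ and $\lambda T\ge18m\max\{\log K,\ s^2\log(em)\}$, then, for absolute constants $c,C>0$,
$$c\,(U_1+U_2)\le\mathfrak R\le C\big(U_1+U_2\log^{1/4}(em)\big).$$

The product $m\lambda$ has order $\min\{w,A^2/w\}$. The cost per user of finding the cluster is thus the supervised rate $\sqrt{T\log K}$ at $w=1$. It rises to the bandit rate $\sqrt{AT\log K}$ at $w=A$, and returns to the supervised rate only when $w$ is of order $A^2$.

### C. Comparison to EWC

Take $w=1$ and $\Lambda=NT$. Since $R\le NT$, Theorem 2(a) bounds the same quantity as (1), for fixed $\delta$, by
$$O\Big(N\sqrt{T\log K}+N\min\Big\{TLs^2,\ \sqrt{Td\log(2+TLs^2/d)}\Big\}\Big).$$
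This is at most a constant multiple of (1), and it is sublinear in $T$. Under anchoring, the two algorithms differ even when clustering is perfect.

**Proposition 1 (EWC under Anchoring).** There is a logit instance with $A=2$, $K=3$, $w=8$ and every $\theta_i$ equal to a centroid, on which EWC with uniform initial weights and any learning rate has $\mathbb ER\ge NT/85$.

On this instance, Theorem 1 gives $O(N\sqrt T)$ for Anchored Hedge with the same three experts.

## VI. Conclusion

The linear term in the Nah Bandit regret bound can be removed, and observing the user's choice reduces the effective number of options to $\min\{w,A\}$. For logit users, the resulting rate is minimax optimal up to $O(\log^{1/4}(em))$ in the range of Corollary 1.

Several questions remain. The lower bounds use high-dimensional contexts, so they do not settle the rate for small $d$. The polynomial-time variant does not attain the optimal dependence on $w$. Finally, our tuning uses known bounds on the problem parameters, and our constants are larger than those of EWC.

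## Appendix: Proof Details

### A. Proof of Theorem 1

Definition 1 implies
$$\sum_af(a)\le w,\qquad \ell(r)-\ell(a)\le\ell(r)f(a)\le w\,q(a\mid r)\quad(a\ne r). \tag{5}$$
Fix a round, condition on everything preceding the draw of $r$, and put $\bar\ell=\langle\pi,\ell\rangle$. We claim that
$$\mathbb E D(a)\le1+\eta\ell(a),\qquad \mathbb E\sum_a\frac{Q(a)}{D(a)}\le1-\eta(1-12\eta m)\bar\ell. \tag{6}$$

**First inequality.** It is an equality in the first case of Step 5 and is trivial in the fourth. In the second case, $\mathbb ED(a)=(1+\eta)(1-\eta f(a))\le1+\eta\ell(a)$. In the third, $y=a$ implies $y\ne r$, so
$$\mathbb ED(a)=1+\eta\bar\ell-(1+\eta)\eta w\,\mathbb P(y=a).$$
Averaging (5) over $r\sim\pi$ gives $w\,\mathbb P(y=a)\ge\bar\ell-\ell(a)$, which suffices.

**Second inequality.** Let $F(a)=Q(a)\,\mathbb E[1-1/D(a)]/\eta$. If $|S|\le3m$, then $u=1$, and for $a\in S$,
$$F(a)=\frac{Q(a)\pi(a)\ell(a)}{\pi(a)+\eta}=\frac{\pi(a)\ell(a)}{\xi}.$$
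If $|S|>3m$, then $m=w$, and for $a\in S$,
$$(1+\eta)\xi F(a)=(\pi(a)+\eta u)\Big(\ell(a)-\frac{\eta f(a)}{\pi(a)-\eta}\Big)\ge\pi(a)\ell(a)+\eta u\,\ell(a)-2\eta f(a),$$
using $\pi(a)\ge3\eta$ and $u\le1$. By (5), the sum of the right side over $S$ is at least $\bar\ell+\eta u(|S|-w)-2\eta w$. This is at least $\bar\ell$, because $u(|S|-w)=3w(1-w/|S|)\ge2w$.

In both situations, $u|S|\le3m$ gives
$$\sum_{a\in S}F(a)\ge\frac{\bar\ell}{(1+\eta)\xi}\ge Q(S)(1-4\eta m)\bar\ell. \tag{7}$$

Outside $S$ we have $Q(a)<4\eta$. If $w<A$, then for $a\notin S$,
$$\frac{1-1/D(a)}\eta=\frac{\mathbf 1\{y\ne r\}}{1+\eta}-\frac{w\,\mathbf 1\{y=a\}}{(1+\eta)(1-\eta w)}\ge(1-\eta)\mathbf 1\{y\ne r\}-2w\,\mathbf 1\{y=a\}.$$
Since $\mathbb P(y\notin S)\le\bar\ell$, it follows that
$$\sum_{a\notin S}F(a)\ge\big[(1-\eta)Q(S^c)-8\eta m\big]\bar\ell. \tag{8}$$
If $w\ge A$, then (8) still holds, because its left side is zero and $Q(S^c)\le4\eta m$. Adding (7) and (8) proves (6).

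**Summation over rounds.** For a tuple $\mathbf h$ of one expert per user, let $V(\mathbf h)$ be its total loss. Let $\Gamma(\mathbf h)$ be the sum over all $(i,t)$ of $\log D_{i,t}$ at the advised option. By (6), the quantities
$$e^{\eta(1-12\eta m)V}\int e^{-\Gamma}\,d\nu^{\otimes N}\qquad\text{and}\qquad\int e^{\Gamma-\eta V(\mathbf h)}\,d\nu^{\otimes N}$$
are terminal values of nonnegative supermartingales started at $1$. By Markov's inequality, both are at most $2/\delta$ with probability at least $1-\delta$.

Apply the Donsker–Varadhan inequality $\mathbb E_Pg\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^g$ to each, with $P=\bigotimes_i\mu_i$ and $P'=\nu^{\otimes N}$. When the two inequalities are added, $\Gamma$ cancels:
$$\eta(1-12\eta m)V\le\eta V(\mu)+2\Big(\sum_i\mathrm{KL}(\mu_i\|\nu)+\log\frac2\delta\Big).$$
The theorem follows from $1/(1-z)\le1+2z\le2$ for $z=12\eta m\le1/2$. ∎

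### B. Proof of Theorem 2

Suppose that $V(\mu)\le V^*+\mathcal E$ with $\mathcal E\ge0$, and that $\sum_i\mathrm{KL}(\mu_i\|\nu)+\log(2/\delta)\le H$. With $\eta=\min\{1/(24m),\sqrt{H/(6m\Lambda)}\}$, Theorem 1 gives
$$R\le24\eta m\Lambda+4H/\eta+2\mathcal E\le B(H)+2\mathcal E. \tag{9}$$
The function $B$ is increasing and subadditive.

For the prior (3), take $\mu_i=\mathcal N(\theta_i,\tau^2I)$ and write $\sigma^2=\tau^2+\mathcal L/(Nd)$. Keeping only the mixture component nearest to $\theta_i$ gives
$$\sum_i\mathrm{KL}(\mu_i\|\nu_\tau)\le N\log K+\frac{Nd\tau^2+\mathcal L}{2\sigma^2}-\frac{Nd}2+\frac{Nd}2\log\frac{\sigma^2}{\tau^2}=N\log K+\frac{Nd}2\log\Big(1+\frac{\mathcal L}{Nd\tau^2}\Big). \tag{10}$$

**Part (a).** First let $\nu$ be uniform on the centroids, and let $\mu_i$ be the point mass at the nearest one. By (4), we may use $H=H_0$ and $\mathcal E=TL\mathcal L/2$ in (9).

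Alternatively, use $\nu_\tau$ with $\tau^2=1/(TL)$. Then (4) gives $\mathcal E=NTLd\tau^2/2=Nd/2$, and (9) and (10) give the second bound. Choose the prior with the smaller bound.

**Part (b).** We need a perturbation estimate that does not grow with the size of the menu when $w$ is fixed.

**Lemma 1.** Fix a logit user and a menu, with optimal option $a^*$. Let $0<\Delta\le1/2$ and $\tau^2=\Delta^2/(18\log(em))$. If $v\sim\mathcal N(\theta_i,\tau^2I)$ and $b=\hat y(v,\mathbf x)$, then $\mathbb E\,\ell(b)\le(1+4\Delta)\ell(a^*)$.

*Proof.* Let $g_a=\theta_i^\top(x_{a^*}-x_a)\ge0$, and let
$$o_a=\frac{\ell(a)}{f(a)}=e^{-\alpha_i}\frac{1-p(a)}{p(a)}.$$
We have $p(a^*)=e^{g_b}p(b)$, and hence $1-p(b)\le e^{g_b}(1-p(a^*))$. Therefore $1\le o_b/o_{a^*}\le e^{2g_b}$, and
$$\ell(b)-\ell(a^*)=\ell(a^*)f(b)\Big(\frac{o_b}{o_{a^*}}-1\Big)\le\ell(a^*)f(a^*)\big(e^{2g_b}-1\big). \tag{11}$$

The variables $\zeta_a=(v-\theta_i)^\top(x_a-x_{a^*})$ are centered Gaussians of variance at most $4\tau^2$, and $\zeta_b\ge g_b$. Put $\gamma=\Delta/\log(em)$ and $\beta=2/\gamma\ge4$. Since $\sum_ae^{-g_a}=1/p(a^*)$,
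$$\mathbb Ee^{\beta g_b}\le\sum_ae^{-g_a}\,\mathbb Ee^{(\beta+1)\zeta_a}\le\frac{e^{9\beta^2\tau^2/2}}{p(a^*)}.$$
Jensen's inequality then gives $\mathbb Ee^{2g_b}\le e^{\Delta}p(a^*)^{-\gamma}$.

Write $f=f(a^*)$. We have $f\le wp(a^*)$ and $f\le1\le Ap(a^*)$, so $f\le mp(a^*)$. Using $f^{1-\gamma}\le f+\gamma$,
$$f\,\big(\mathbb Ee^{2g_b}-1\big)\le e^\Delta m^\gamma f^{1-\gamma}-f\le e^\Delta m^\gamma-1+\gamma\le e^\Delta(em)^\gamma-1=e^{2\Delta}-1\le4\Delta .$$
Substituting in (11) proves the lemma. ∎

With this $\tau$, we may take $\mathcal E=4\Delta\Lambda$. The last term in (10) is at most $9\log(em)\mathcal L/\Delta^2$. Hence (9) yields
$$R\le B(H_0)+\frac{60\sqrt{\Lambda M}}\Delta+\frac{864M}{\Delta^2}+8\Delta\Lambda .$$
Take $\Delta=\min\{1/2,(M/\Lambda)^{1/4}\}$. The last three terms total at most $500\Lambda^{3/4}M^{1/4}$ if $\Lambda\ge16M$, and at most $4000M$ otherwise. ∎

### C. Proof of Theorem 3

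Write $q_{v,\alpha}$ for the logit kernel with parameters $(v,\alpha)$. Use the uniform prior on pairs $(k,\alpha)$ with $k\in[K]$ and $\sqrt T\alpha\in\{0,\dots,G-1\}$.

For each user, expert $(k,\alpha)$ starts at $v=c_k$ and advises $\hat y(v,\mathbf x)$. After observing $(r,y)$, it takes a gradient step of size $\gamma=\frac12\sqrt{\mathcal L/(NT)}$ on $\varphi(v)=-\log q_{v,\alpha}(y\mid r)$. This costs $O(Ad)$ operations per expert.

For user $i$, consider the expert with the nearest centroid and with $\alpha\le\alpha_i<\alpha+T^{-1/2}$. Each $\varphi$ is convex with gradient norm at most $2$. Telescoping $\|v-\theta_i\|^2$, as in [17], gives
$$\sum_{i,t}\big[\varphi_{i,t}(v_{i,t})-\varphi_{i,t}(\theta_i)\big]\le\frac{\mathcal L}{2\gamma}+2\gamma NT=2\sqrt{\mathcal LNT}.$$

Given $r$, let $q,q',\hat q$ be the laws of $y$ under $(\theta_i,\alpha_i)$, $(\theta_i,\alpha)$ and $(v,\alpha)$, respectively. The summand has conditional mean $\mathrm{KL}(q\|\hat q)-\mathrm{KL}(q\|q')$. By Hoeffding's lemma, $\mathrm{KL}(q\|q')\le1/(8T)$.

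Let $h=\|\sqrt{q'}-\sqrt{\hat q}\|_2$. Since KL divergence dominates squared Hellinger distance, $h^2\le2\mathrm{KL}(q\|\hat q)+2\mathrm{KL}(q\|q')$. Therefore
$$\mathbb E\sum_{i,t}h_{i,t}^2\le4\sqrt{\mathcal LNT}+N/2. \tag{12}$$

We next show that $h$ controls this expert's regret whichever option was recommended. Let $b$ be its advice and $a^*$ the optimal option. Divide the $r$-th coordinates of $q'$ and $\hat q$ by $e^\alpha$, which does not increase $h$. The first vector becomes $p/Z'$, where $Z'=1+(e^\alpha-1)p(r)\le Z_{a^*}$. The second becomes a vector maximized at $b$. Comparing coordinates $a^*$ and $b$ gives
$$\sqrt{p(a^*)}-\sqrt{p(b)}\le h\sqrt{2Z_{a^*}}.$$
By (2) and $Z_b\ge1$,
$$\ell(b)-\ell(a^*)=\frac{e^{\alpha_i}(p(a^*)-p(b))}{Z_{a^*}Z_b}\le h\sqrt{8e^{\alpha_i}f(a^*)}\le h\sqrt{8w}.$$

By Cauchy–Schwarz and (12), these experts have total expected regret $O\big(\sqrt w\,[(NT)^{3/4}\mathcal L^{1/4}+N\sqrt T]\big)$. Integrate the tail bound of Theorem 1, and tune $\eta$ as in (9) with $\Lambda=NT$ and $H=N\log(KG)+2$. This at most doubles the preceding quantity and adds $B(H)$. The term $mH$ in $B(H)$ can be absorbed because $R\le NT$. ∎

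### D. Proof of Theorem 4

We use menus of size $n=\min\{A,\lfloor w\rfloor+1\}$ and put $\rho=(n-1)/(w+n-1)$. Then
$$\max\{2,m\}\le n\le2m,\qquad n-1\le w,\qquad\lambda/3\le\rho\le1/2 .$$
Users are generated independently. The other users can thus be absorbed into the algorithm's internal randomness, and it suffices to treat one user.

**One round.** Let $0<\epsilon\le1$. Let $q_j$ be the kernel when option $j$ has utility $\epsilon$ and the others have utility $0$. Let $q_0$ be the kernel when all utilities are $0$. Under $q_j$, each $a\ne j$ satisfies
$$\ell(a)-\ell(j)\ge\rho-\frac{n-1}{we^\epsilon+n-1}\ge\rho\,\frac{e^\epsilon-1}{e^\epsilon+1}\ge\frac{\rho\epsilon}3. \tag{13}$$

Fix $r$ and put $\beta=q_0(j\mid r)$. The likelihood ratio is
$$X_j=\frac{q_j(y\mid r)}{q_0(y\mid r)}=\frac{e^{\epsilon\mathbf 1\{y=j\}}}{1+\beta(e^\epsilon-1)}\ge\frac1e.$$
Under $q_0$ it has mean $1$ and variance at most $3\epsilon^2\beta(1-\beta)$. We have $1-\beta=\rho$ if $j=r$, and $\beta=\rho/(n-1)$ otherwise. Since $z-1-\log z\le(z-1)^2$ for $z\ge1/e$,
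$$\mathrm{KL}\big(q_0(\cdot\mid r)\,\|\,q_j(\cdot\mid r)\big)\le\mathbb E_0(X_j-1)^2\le3\epsilon^2\rho\big(\mathbf 1\{j=r\}+2/n\big). \tag{14}$$

**One block.** Draw $j$ uniformly and use $q_j$ for $T'$ rounds, where $\epsilon^2\rho T'\le n/72$. Let $P_j$ and $P_0$ be the laws of the history under $q_j$ and $q_0$. The chain rule and (14) give $\sum_j\mathrm{KL}(P_0\|P_j)\le9\epsilon^2\rho T'\le n/8$.

By Pinsker's and Jensen's inequalities, the expected fraction of rounds in which $j$ is recommended is at most $1/n+1/4\le3/4$. By (13), the expected regret in the block is at least
$$\rho\epsilon T'/12. \tag{15}$$

**Part (b).** Let
$$J_0=\sqrt{72s^2\rho T/n},\qquad J=\lceil J_0\rceil,\qquad T'=\lfloor T/J\rfloor,\qquad\epsilon=s/\sqrt J.$$
The hypothesis gives $\max\{1,s^2\}\le J_0\le T$. Hence $\epsilon\le1$, $J\le2J_0$, $JT'\ge T/2$ and $\epsilon^2\rho T'\le n/72$.

Place all centroids at $0$, and take orthonormal vectors $\mathbf e_{b,a}$. In block $b\in[J]$, give option $a$ the context $\mathbf e_{b,a}$. Use zero contexts in any remaining rounds. Let $\theta=\epsilon\sum_b\mathbf e_{b,j_b}$ with independent uniform $j_b$, so that $\|\theta\|^2=s^2$.

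Applying (15) to each block, the expected regret is at least
$$\rho\epsilon T/24=\Omega\big((\rho T)^{3/4}(ns^2)^{1/4}\big).$$
Summing over users gives $\Omega(U_2)$.

**Part (a).** The hypotheses imply $n\le K$ and $n\le2\sqrt K$. Let $K_0$ be a sufficiently large absolute constant. If $K<K_0$, use one block with centroids $\epsilon\mathbf e_1,\dots,\epsilon\mathbf e_n$, repeated as needed, and $\epsilon^2=n/(72\rho T)\le1$. Then (15) proves the claim.

Now let $K\ge K_0$ and $\epsilon^2=n\log K/(288\rho T)\le1$. Draw independent uniform labels $j_t(k)\in[n]$, and set
$$c_k=\epsilon\sqrt K\,\mathbf e_k,\qquad x_{t,a}=K^{-1/2}\sum_{k:\,j_t(k)=a}\mathbf e_k .$$
Then $\|x_{t,a}\|\le1$, and a user with $\theta=c_k$ has kernel $q_{j_t(k)}$ in round $t$. Choose $k$ uniformly.

For fixed numbers $g_k\in[0,\kappa]$, we have
$$\mathbb E\max_a\sum_{k:\,j_t(k)=a}g_k\le\frac{e-1}n\sum_kg_k+\kappa\log n. \tag{16}$$
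Indeed, each of the $n$ sums, divided by $\kappa$, has exponential moment at most $\exp\big((e-1)\sum_kg_k/(n\kappa)\big)$. Summing these moments and applying Jensen's inequality gives (16).

Let $P_0$ now denote the law under $\theta=0$. Let $z_{t,k}$ be $1/K$ times the likelihood ratio of $\theta=c_k$ to $\theta=0$ after $t$ rounds, so that $\mathbb E_0\sum_kz_{t,k}=1$. Put
$$\kappa=K^{-3/4},\qquad\phi(z)=\frac{z^2}{z+\kappa},\qquad Y_t=\mathbb E_0\sum_k\phi(z_{t,k})+\kappa n\log n .$$
For $X\ge1/e$,
$$\phi(zX)-\phi(z)-\phi'(z)z(X-1)=\frac{\kappa^2z^2(X-1)^2}{(z+\kappa)^2(zX+\kappa)}\le e\,g(z)(X-1)^2,$$
where $g(z)=\kappa^2z^2/(z+\kappa)^3\le\min\{\phi(z),\kappa\}$.

The labels of round $t$ are independent of the past. Applying (14) and then (16), with $g_k=g(z_{t-1,k})$, gives
$$Y_t-Y_{t-1}\le9\epsilon^2\rho\Big(\frac4n\,\mathbb E_0\sum_k\phi(z_{t-1,k})+\kappa\log n\Big)\le\frac{36\epsilon^2\rho}nY_{t-1}.$$
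Also $Y_0\le K^{-1/4}\big(1+2\log(2\sqrt K)\big)$. Thus $Y_t\le K^{1/8}Y_0\le0.04$ for all $t\le T$, by the choice of $K_0$.

The probability of recommending the best option in round $t$ is
$$\mathbb E_0\sum_kz_{t-1,k}\mathbf 1\{j_t(k)=r_t\}.$$
Split $z=\phi(z)+\kappa z/(z+\kappa)$. The second part is at most $\min\{z,\kappa\}$, so (16) bounds this probability by $Y_{t-1}+(e-1)/n\le0.9$. By (13), the expected regret is at least $\rho\epsilon T/30=\Omega(\sqrt{n\rho T\log K})$. Summing over users gives $\Omega(U_1)$. ∎

### E. Proof of Corollary 1

Theorem 4(a) applies. If $s^2\ge18m/(\lambda T)$, then Theorem 4(b) applies as well. Otherwise $U_2=O(U_1)$. This proves the lower bound.

For the upper bound, tune Theorem 2(b) with $\Lambda=\lambda NT$ and $\delta=1/2$. For this fixed $\eta$, Theorem 1 holds at every confidence level. Integrating its tail adds $O(1/\eta)$, which is absorbed by the term $4H/\eta$ in (9). The hypotheses give $mH_0=O(\Lambda)$ and $M\le\Lambda$, so the terms $mH_0$ and $M$ are absorbed too. ∎

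### F. Proof of Proposition 1

Take $d=1$, contexts $x_1=1$ and $x_2=0$, and centroids $\log2,-1,-2$. Let $\theta_i=\log2$ and $\alpha_i=\log8$. Then $f(1)=16/17$ and $f(2)=4/5$, so each recommendation of option 2 costs $12/85$.

For one user, let $W_t$ be the number of past choices of option 2 minus the number of past choices of option 1. Two experts advise option 2, so EWC with learning rate $\eta\ge0$ recommends it with probability $2e^{\eta W_t}/(1+2e^{\eta W_t})$. While $W_t\ge0$, this probability is at least $2/3$, and $W_t$ increases with probability at least $8/15$.

Hence $(7/8)^{W_t}$, stopped when $W_t=-1$, is a supermartingale. The walk therefore reaches $-1$ with probability at most $7/8$. Every round has expected regret at least $\frac18\cdot\frac23\cdot\frac{12}{85}=\frac1{85}$. ∎
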